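# Repairing a Solution of Difference Constraints Locally

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a solution to a system of difference constraints $x_i-x_j\le b$ is known, and that $k$ constraints are then added, removed or modified at once, leaving the system feasible. Measure a change to the solution by the number of variables it alters plus the number of their occurrences in constraints. Let $\|\delta\|$ be the size of the smallest change that yields a solution again.

We present a randomized algorithm that, with any desired probability, finds a change of size at most $(1+\varepsilon)\|\delta\|$. It takes $O(k)+\tilde O(\|\delta\|/\varepsilon^6)$ time, plus $O(\log^2\|\delta\|)$ calls to a static feasibility solver on subsystems of size $\tilde O(\|\delta\|/\varepsilon)$. With current solvers and fixed $\varepsilon$, the time is almost linear in $k+\|\delta\|$, however large the system is. No preprocessing is needed.

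The algorithm also gives almost-linear bounded algorithms for two other batch updates: shortest paths with negative lengths after insertions that create no negative cycle, and priority orderings of a graph that remains acyclic.

## 1 Introduction

Difference constraints describe schedules, and schedules get edited. After an edit, one would like to move as little of the schedule as possible, and to spend time only on the part that moves.

Ramalingam, Song, Joscovicz and Miller [16] process one new constraint in time almost linear in the change that their algorithm makes. They point out that this change can be much larger than necessary, because it is propagated in only one direction. Their algorithm is therefore not *bounded*: its time is not a function of the smallest sufficient change. They suggest propagating in both directions.

In this paper we ask what happens when *many* constraints change together, as when a user pastes in a block of a schedule. Can one find a nearly smallest change in time nearly proportional to its size? Three things make this harder than the case of one constraint. The new constraints share the variables they displace, so no one of them determines the best direction of propagation. They form chains, so Dijkstra's algorithm no longer applies. Finally, the region that should change is unknown, and we cannot afford to explore it separately from each new constraint.

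We show that the answer is yes, whenever the edited system is feasible (Theorem 8). For fixed accuracy and failure probability, the time is $O(k)+\|\delta\|^{1+o(1)}$. For integer constants of absolute value at most $C$, the second term is $\tilde O(\|\delta\|\log 2C)$. When variables occur in boundedly many constraints, almost this much time is needed just to read the edits and write the answer. We also show how to nearly minimize the *number* of changed variables among changes of a given size (Theorem 9).

The main tool is Theorem 6. Given many variables that may have to move by unknown amounts, it makes enough room for almost all of them. Its cost is nearly the size of the *union* of the regions they displace.

The paper proceeds as follows. Sections 2 and 3 give definitions and state the problem. Section 4 gives an algorithm that reads the whole system, and Section 5 makes it local. Section 6 treats infeasible edits, Section 7 discusses earlier work, and Section 8 considers exact minimization.

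## 2 Preliminaries

**Definition 1 (Constraint Graph)** *The constraint $X(v)\le X(u)+c$ is an edge $u\to v$ of length $c$. Parallel edges are allowed. We write $dist(u,v)$ for the length of a shortest path, with $dist(u,u)=0$. A solution is a real assignment that satisfies every edge.*

Loops are either vacuous or infeasible, and we ignore them. The whole system has $n$ variables and $m$ constraints.

**Theorem 1 ([13], [7])** *A system is feasible iff its graph has no negative cycle. If $\pi$ is a solution, the slacks $\pi(u)+c-\pi(v)$ of the edges are non-negative, and using them as lengths preserves shortest paths.*

Thus, once any solution is known, we can run Dijkstra's algorithm forward or backward from any set of sources with initial labels. We call one such run a *search*.

**Theorem 2** *If $L$, $Y$ and $H$ satisfy an edge, then so does $\max(L,\min(Y,H))$. Here $L$ may take the value $-\infty$, and $H$ the value $+\infty$.*

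**Proof**
The function $\max(\cdot,\min(\cdot,\cdot))$ is monotone and commutes with adding a constant to all its arguments. □

A *static solver* returns a solution or a negative cycle. For a system of size $M$ with integer lengths of absolute value at most $C$, this takes $\tilde O(M\log 2C)$ expected time [3]. For real lengths it takes $M^{1+o(1)}$ time [9]. We use the solver as a black box and count its calls separately.

The graph is stored as lists of incoming and outgoing edges, with degrees. Arithmetic and random sampling have unit cost. Throughout, $0<\varepsilon\le1$ is an accuracy and $0<\gamma<1$ is a failure probability. The notation $\tilde O(t)$ hides a polynomial in $\log(t/\gamma)$, and hides no other dependence on $n$ or $m$.

## 3 The Problem

Let $D$ be a solution of the old system, and let $G$ be the graph after $k$ edits. We assume until Section 6 that $G$ is feasible.

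**Definition 2 (Size of a Change)** *For an assignment $X$, let $\Delta(X)=\{v: X(v)\ne D(v)\}$, and let $A(X)$ be the set of edges of $G$ that $X$ violates. The size of a variable is $\|v\|=1+\deg_G(v)$, and $\|S\|=\sum_{v\in S}\|v\|$. Finally, $\|\delta\|$ is the minimum of $\|\Delta(X)\|$ over all solutions $X$ of $G$.*

Only edited edges can belong to $A(D)$, so we find this set in $O(k)$ time. We assume that it is not empty. Assignments are stored as dictionaries of their differences from $D$.

Processing the edits one at a time does not solve the problem. Let $D=0$. Take a path of $k+1$ variables starting at $v$, and $k$ separate paths of $k$ variables ending at $u_1,\dots,u_k$. Give all their edges length zero. Now add the edges $u_i\to v$ of length $-i$, in order.

Lowering the first path once repairs everything, so $\|\delta\|=O(k)$. The algorithm of [16] lowers that path $k$ times. An algorithm that changes the fewest variables at each step raises each of the other paths instead, and changes $k^2$ variables.

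## 4 A Simple Algorithm That Reads the Whole System

We first solve a static problem, which Section 5 will apply to small subsystems. We are given a system with a known solution $\pi$. We are also given upper bounds $Y(u_i)\le a_i$ and lower bounds $Y(v_j)\ge a'_j$, each with a positive integer weight. We want a solution $Y$ that violates bounds of small total weight. Let $M$ be the total number of variables, edges and bounds.

### Conflicts Between Bounds

Say that upper bound $i$ *conflicts* with lower bound $j$ if
$$a_i+dist(u_i,v_j)<a'_j .$$
This defines a bipartite *conflict graph*. It may have $\Theta(M^2)$ edges, and we never construct it. For any set $U$ of bounds on one side, a single search finds its neighborhood $N(U)$.

**Theorem 3** *The bounds violated by any solution form a vertex cover of the conflict graph. Conversely, given a vertex cover, one search finds a solution that satisfies all bounds outside it.*

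**Proof**
No solution satisfies two conflicting bounds. For the converse, choose $K$ with $\pi(v_j)+K\ge a'_j$ for all $j$. Set
$$Y(v)=\min\Big(\pi(v)+K,\ \min_i\big(a_i+dist(u_i,v)\big)\Big),$$
where $i$ ranges over upper bounds outside the cover. Then $Y$ is a solution and satisfies those upper bounds. It satisfies the lower bounds outside the cover because they conflict with none of them. □

Two searches identify the isolated nodes of the conflict graph, and we discard them.

### Estimating Sums over Conflicts

The next theorem is a form of Cohen's size estimation [5].

**Theorem 4** *Attach numbers $\beta_i>0$, whose ratios are at most $\rho$, to the nodes on one side. Let $0<\theta\le1$ and $\Lambda=\log(2M\rho)$. Using $O(\Lambda\theta^{-2}\log(M\Lambda/\gamma))$ searches, we can estimate all sums $Z_j=\sum_{i\in N(j)}\beta_i$ within a factor $1+\theta$, with probability $1-\gamma$.*

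**Proof**
Consider each power of two $s$ between $\min_i\beta_i$ and $2\sum_i\beta_i$. Sample each $i$ independently with probability $1-e^{-\beta_i/s}$. Node $j$ has no sampled neighbor with probability $e^{-Z_j/s}$, and one search tests this event for all $j$. By Hoeffding's inequality, the stated number of repetitions estimates all these probabilities within $\theta/100$.

For each $j$, choose an $s$ whose estimate $\hat p$ lies in $[0.3,0.7]$. One exists, since some $s$ has $Z_j/s\in[1/2,1]$. The true probability then lies in $[0.29,0.71]$, so $-s\ln\hat p$ approximates $Z_j$ with relative error less than $\theta/9$. (If the sampling fails and no $s$ qualifies, return $\min_i\beta_i$.) □

### Computing a Cover

We now run the proportional allocation method of Agrawal, Zadimoghaddam and Mirrokni [1] on these estimates. It needs only sums over neighborhoods.

**Theorem 5** *Suppose that the weights are polynomially bounded in $M/\varepsilon$. In $\tilde O(M/\varepsilon^5)$ time we can find a solution $Y$ such that, with probability $1-\gamma$, the weight of the bounds it violates is within a factor $1+\varepsilon$ of the minimum.*

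**Proof**
Write $w_i,w_j$ for the weights, and let $\tau$ be the minimum weight of a vertex cover. Put
$$\theta=\varepsilon/16,\qquad g=\lceil\log_{1+\theta}(M/\theta)\rceil,\qquad q=\lceil1/\theta\rceil .$$
Each upper bound $i$ has a level $\ell_i$, initially zero, and we set $\beta_i=(1+\theta)^{-\ell_i}$. Each lower bound $j$ divides its weight among its neighbors in proportion to $\beta$. Thus $i$ receives
$$load_i=\beta_i\sum_{j\in N(i)}w_j/Z_j .$$

Perform $qg+1$ rounds. In each round, apply Theorem 4 twice to estimate all loads within a factor $(1+\theta)^2$. Then raise by one the level of every $i$ whose estimate is at least $(1+\theta)^3w_i$. Assume that all estimates are accurate.

A raised node had load at least $(1+\theta)w_i$, and the round multiplies its load by a factor in $[1/(1+\theta),1]$. An unraised node had load less than $(1+\theta)^5w_i$, and the round multiplies its load by a factor in $[1,1+\theta]$. Hence, at the end:

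(a) if $\ell_i\ge1$, then $load_i\ge w_i$;

(b) if $\ell_i\le qg$, then $load_i\le(1+\theta)^6w_i$.

For (b), consider the last round in which $i$ was not raised.

Let $\nu_i=\min(load_i,w_i)$ and $\nu=\sum_i\nu_i$. Scaling down the excess loads gives a fractional matching of value $\nu$ with capacities $w$. So $\nu\le\tau$.

For $s\in\{0,g,\dots,(q-1)g\}$, let $U_s=\{i:\ell_i\le s\}$. The upper bounds outside $U_s$, together with $N(U_s)$, form a cover. We compute all $q$ of these covers and apply Theorem 3 to the lightest.

For some $s$, the nodes with levels in $(s,s+g]$ have $\sum\nu_i\le\theta\nu$. Fix this $s$. Every $j\in N(U_s)$ has $Z_j\ge(1+\theta)^{-s}$, while the nodes above level $s+g$ have $\sum\beta_i\le\theta(1+\theta)^{-s}$. So $j$ sends at least $(1-\theta)w_j$ to levels at most $s+g$. By (b),
$$(1-\theta)\,w(N(U_s))\le\sum_{\ell_i\le s+g}load_i\le(1+\theta)^6\Big(\sum_{i\in U_s}\nu_i+\theta\nu\Big).$$
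By (a), the upper bounds outside $U_s$ have total weight $\sum_{i\notin U_s}\nu_i$. The cover therefore weighs at most $(1+\theta)^7\nu/(1-\theta)\le(1+\varepsilon)\tau$.

There are $O(\theta^{-2}\log(M/\theta))$ rounds. In each application of Theorem 4, we have $\Lambda=O(\theta^{-1}\log(M/\theta))$. Dividing the failure probability among the applications gives the stated time. □

Apply this to all of $G$, with the two unit-weight bounds $Y(v)\le D(v)$ and $Y(v)\ge D(v)$ for every $v$. After one call to the static solver, we obtain a solution that changes nearly the fewest variables, in $\tilde O((m+n)/\varepsilon^5)$ time.

## 5 A Local Algorithm

We now choose small subsystems to which Theorem 5 can be applied. We do not try to find a subsystem that contains the optimal change. Each round finds one that serves most of the remaining violations, and postpones the others.

### Making Room

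Let $X$ be a solution of some subgraph of $G$. Let $\sigma\ge0$ denote the slacks of its edges under $X$, and let $d$ denote distance with respect to $\sigma$.

**Definition 3 (Drop)** *A drop is a function $f$ from variables to $[0,\infty]$ such that $f(v)\ge f(u)-\sigma(e)$ for every edge $e=u\to v$ of the subgraph. Its size is $\|\{v:f(v)>0\}\|$.*

If $f$ is a drop, then $X-f$ satisfies the subgraph. The maximum of two drops is a drop. The least drop with value $r$ at $p$ is
$$\phi_{p,r}(v)=\max(0,\,r-d(p,v)),$$
which we take to be zero when $v$ is unreachable from $p$.

The operation `Push`$(f,p,b)$ enlarges a drop $f$ at $p$ as far as a budget $b$ permits. Define $key(v)=d(p,v)+f(v)$. List the variables with finite keys in non-decreasing order of key, stopping just before their total size would exceed $b$. Let $r$ be the next key, or $\infty$ if no finite key remains. Replace $f$ by $\max(f,\phi_{p,r})$.

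Only listed variables change. Dijkstra's algorithm produces the list, because the lengths $\sigma(e)+f(v)-f(u)$ are non-negative where $f$ is finite. (A path to a variable with finite $f$ contains no variable with infinite $f$.) Only the edges of listed variables are scanned, so the time is $O(1+b)$ heap and dictionary operations. Moreover, for every finite $r^*\ge 0$:
$$\text{if }\ \|\{v:\phi_{p,r^*}(v)>f(v)\}\|\le b\ \text{ before the operation, then }f\ge\phi_{p,r^*}\text{ after it.}\tag{1}$$
Indeed, the set in (1) consists of the variables with key less than $r^*$, so the list cannot stop at such a key.

**Theorem 6** *Suppose that we are given a set $T$ of variables with positive weights $t(p)$, an integer $B\ge1$, and $0<\eta<1$. In $O(|T|)+\tilde O(B/\eta)$ time we can compute a drop $f$ of size $\tilde O(B/\eta)$ with the following property. For any fixed finite drop $f^*$ of size at most $B$, with probability $1-\gamma$,*
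$$t(\{p\in T: f(p)<f^*(p)\})\le\eta\,t(T).$$

The algorithm does not know $f^*$. It first pushes a few random members of $T$ with large budgets, and then more members with smaller budgets. The early pushes pay for the variables that many members need.

**Proof**
Normalize $t(T)=1$. Let $h$ be the least positive integer with $2^{h-1}>hB/\eta$, and let $b_j=hB/(\eta2^j)$. Start with $f=0$. In phase $j=0,\dots,h-2$, draw
$$s_j=\lceil2^{j+1}\ln(hB/\gamma)\rceil$$
members of $T$ independently according to $t$, and call `Push`$(f,p,b_j)$ for each drawn $p$. We have $h=O(\log(B/\eta))$ and $s_j(1+b_j)=\tilde O(B/\eta)$. This proves the bounds on time and size.

For the analysis, let $S$ be the support of $f^*$, and write $\phi_p=\phi_{p,f^*(p)}$. Since $\phi_p\le f^*$, its support lies in $S$. Say that $p$ *needs* $v$ if $\phi_p(v)>f(v)$. The set of variables that $p$ needs can only shrink.

Initially all members of $T$ are *live*. At the start of phase $j$, discard each live member whose needed set has size greater than $b_j$. Do the same at the end of the algorithm, which we regard as the start of phase $h-1$. We show that, with probability $1-\gamma$, the following holds just before each discarding:
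$$\text{for every }v\in S,\text{ the live members that need }v\text{ have total weight at most }2^{-j}.\tag{2}$$

This is trivial for $j=0$. Consider phase $j$ after its discarding, and fix $v\in S$. If the live members weigh less than $2^{-j-1}$ in total, there is nothing to prove. Otherwise, order them by non-increasing $\phi_p(v)$, and take the shortest prefix of weight at least $2^{-j-1}$.

The phase draws a member $p$ of this prefix, except with probability $\gamma/(hB)$. Since $p$ is live, (1) shows that $f\ge\phi_p$ afterwards. The live members that still need $v$ all precede $p$ in the order, so they weigh less than $2^{-j-1}$. A union bound over the phases and the at most $B$ variables of $S$ proves (2).

By (2), the $t$-weighted sum of the sizes of the needed sets of live members is at most $2^{-j}B$. By Markov's inequality, phase $j$ discards weight at most $2^{-j}B/b_j=\eta/h$. So the total weight discarded is at most $\eta$.

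Finally, $b_{h-1}<1$, so a surviving member $p$ needs nothing. In particular, $f(p)\ge\phi_p(p)=f^*(p)$. □

On the reversed graph, the same algorithm makes room for raising variables.

### One Round

Fix an integer $\lambda\ge0$, and give variable $v$ the cost $w(v)=\|v\|+\lambda$. The main case is $\lambda=0$. For an integer penalty $\mu\ge1$, define
$$\Phi_\mu(X)=w(\Delta(X))+\mu\,|A(X)| .$$
Figure 1 improves an assignment with respect to this measure. It lets the variables move between two envelopes, $L$ and $H$. Between them, the rest of the system cannot be disturbed.

```
function Improve(X, B, μ, ε)
[1] A := A(X);  T := Δ(X) together with the endpoints of A
[2] for p in T:  t(p) := μ·(number of edges of A at p)
                         + (w(p) if p in Δ(X), otherwise 0)
[3] apply Theorem 6 to G − A and X, forward and backward, with
    size B + Φμ(X) and η = ε/8, obtaining drops f and f'
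[4] L := X − f;  H := X + f';  R := { v : L(v) ≠ H(v) }
[5] G' := the edges of A and the edges incident with R,
    on their endpoints together with R ∪ Δ(X)
[6] run the static solver on G'
[7] apply Theorem 5 to G', obtaining Y, with the bounds
      Y(v) ≤ D(v), Y(v) ≥ D(v)  of weight w(v), for v in R ∪ Δ(X)
      Y(p) ≤ H(p), Y(p) ≥ L(p)  of weight t(p), for p in T
    (omitting infinite bounds)
[8] return X' := max(L, min(Y, H)) on R, and X elsewhere
```

Figure 1: One round of the local algorithm.

**Theorem 7** *Let $B>\lambda$ and $\Phi=\Phi_\mu(X)>0$. `Improve` takes $\tilde O((B+\Phi)/\varepsilon^6)$ time, plus one solver call of size $\tilde O((B+\Phi)/\varepsilon)$. It always satisfies $A(X')\subseteq A(X)$. If $X^*$ is a fixed solution of $G$ with $w(\Delta(X^*))\le B$, then with probability $1-\gamma$,*
$$\Phi_\mu(X')\le(1+\varepsilon)\,w(\Delta(X^*))+\varepsilon\,\Phi .$$

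**Proof**
(a) *Time.* Theorem 6 gives $\|R\|=\tilde O((B+\Phi)/\varepsilon)$. We never scan the adjacency lists of variables that the pushes do not list. The size of $G'$, the number of bounds and each weight are $O(\|R\|+B+\Phi)$. Theorem 5 now gives the time bound. If necessary, pad $G'$ with isolated variables so that its condition on weights holds.

(b) *No new violations.* Outside $R$ we have $L=H=X$, so $X'=\max(L,\min(Y,H))$ on all variables of $G'$. An edge of $G-A$ that lies in $G'$ is satisfied by $L$, $Y$ and $H$. By Theorem 2, it is satisfied by $X'$. Any other edge of $G-A$ has both endpoints outside $R$, where nothing changes.

(c) *$Y$ violates little weight.* Both $X$ and $X^*$ solve $G-A$. Hence $\max(X-X^*,0)$ is a drop, and $\max(X^*-X,0)$ is a drop of the reversed graph. Their supports lie in $\Delta(X)\cup\Delta(X^*)$, so their sizes are at most $B+\Phi$.

Since $t(T)\le2\Phi$, Theorem 6 shows that $X^*$ violates bounds of the second kind in line [7] of total weight at most $4\eta\Phi=\varepsilon\Phi/2$. It violates bounds of the first kind of total weight at most $w(\Delta(X^*))$. Also, $X^*$ solves $G'$. By Theorem 5, the weight violated by $Y$ is at most
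$$(1+\varepsilon)\big(w(\Delta(X^*))+\varepsilon\Phi/2\big)\le(1+\varepsilon)\,w(\Delta(X^*))+\varepsilon\Phi .$$
We allow failure probability $\gamma/3$ in each of the three randomized steps.

(d) *This weight pays for $\Phi_\mu(X')$.* Let $v\in\Delta(X')$, so that $v\in R\cup\Delta(X)$. If $Y(v)\ne D(v)$, a bound of the first kind pays $w(v)$. Otherwise $X'(v)\neq Y(v)$, so $D(v)=Y(v)$ lies outside $[L(v),H(v)]$. This interval contains $X(v)$, so $v\in\Delta(X)$. The violated bound of the second kind then pays $w(v)$, through the second term of $t(v)$.

Now let $e\in A(X')$. Then $e\in A$, and $Y$ satisfies $e$. Some endpoint $p$ of $e$ therefore has $X'(p)\ne Y(p)$, which means that $Y(p)\notin[L(p),H(p)]$. The violated bound at $p$ pays $\mu$, through the first term of $t(p)$. No part of any weight is used twice. □

### The Complete Algorithm

Figure 2 guesses the optimal cost by doubling. It raises the penalty as violations disappear, so each round halves their number while the change stays small.

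```
function Update(G, D, ε)
[1] for each power of two B with B > λ and B ≥ |A(D)|, in order:
[2]    X := D
[3]    repeat
[4]       μ := ⌈4B / |A(X)|⌉
[5]       X := Improve(X, B, μ, 1/8)
[6]    until A(X) is empty or Φμ(X) > 2B
[7]    if Φμ(X) ≤ 2B then return Improve(X, w(Δ(X)), 1, ε/5)
```

Figure 2: Updating the solution after a batch of edits.

**Theorem 8** *Let $G$ be feasible, and let $OPT$ be the minimum of $w(\Delta(X))$ over its solutions. Any assignment returned by `Update` is a solution. With probability $1-\gamma$, its cost is at most $(1+\varepsilon)OPT$, and it is found in*
$$O(k)+\tilde O(OPT/\varepsilon^6)$$
*time, plus $O(\log^2 OPT)$ solver calls of size $\tilde O(OPT/\varepsilon)$. For $\lambda=0$, we have $OPT=\|\delta\|$.*

**Proof**
Whenever line [5] is reached, we have $w(\Delta(X))\le2B$ and $|A(X)|\le B$. Hence $4B\le\mu|A(X)|\le5B$ and $\Phi_\mu(X)\le7B$. If the result $X'$ has $\Phi_\mu(X')\le2B$, then $|A(X')|\le2B/\mu\le|A(X)|/2$. So each value of $B$ uses at most $1+\log_2B$ rounds, each taking $\tilde O(B)$ time and one solver call.

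Line [7] is executed only with $A(X)$ empty. By Theorem 7, it returns a solution.

Fix an optimal solution $X^*$, and let $B_0<2\,OPT$ be the least power of two that is at least $OPT$. Every edge of $A(D)$ is incident with $\Delta(X^*)$. Thus $OPT\ge|A(D)|$ and $OPT>\lambda$, so $B_0$ is one of the values in line [1].

Run each round with failure probability $\gamma/(2+2\log_2B)$, and the last call with failure probability $\gamma/2$, using fresh randomness each time. If the algorithm reaches $B_0$, then with probability at least $1-\gamma/2$ every round for this value gives
$$\Phi_\mu(X')\le\tfrac98B_0+\tfrac18\cdot7B_0=2B_0 .$$
So line [7] returns for some $B\le B_0$, at which point $OPT\le w(\Delta(X))\le4\,OPT$. By Theorem 7, the last call gives cost at most
$$(1+\varepsilon/5)\,OPT+(\varepsilon/5)\cdot4\,OPT=(1+\varepsilon)\,OPT .$$
Summing over the values of $B$ gives the time bound. □

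Costs are integers. Choosing $\varepsilon<1/w(\Delta(X))$ in the last call therefore finds an *exactly* smallest change, with the same probability, in time $O(k)+\|\delta\|^{O(1)}$.

### Three Consequences

A variable that occurs in many constraints is cheap to count but expensive to inspect. To minimize the number of changed variables locally, we therefore need a limit on size.

**Theorem 9** *Suppose that we are given $B$, and that some solution has $\|\Delta\|\le B$. Let $c^*$ be the minimum of $|\Delta|$ among such solutions. With probability $1-\gamma$, we can find a solution with $|\Delta|\le(1+\varepsilon)c^*$ in $O(k)+\tilde O(B/\varepsilon^7)$ time, plus polylogarithmically many solver calls of size $\tilde O(B/\varepsilon^2)$.*

**Proof**
For each power of two $c\le2B$, run `Update` with $\lambda=\lceil B/(\varepsilon c)\rceil$. Abandon the run when its budget exceeds $6B/\varepsilon$. Return the result with the fewest changed variables.

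When $c^*\le c<2c^*$, we have $OPT\le B+\lambda c^*\le3B/\varepsilon$, so Theorem 8 applies. It gives $\lambda|\Delta|\le(1+\varepsilon)(B+\lambda c^*)$, and hence $|\Delta|\le(1+\varepsilon)(1+2\varepsilon)c^*$. Now replace $\varepsilon$ by $\varepsilon/5$. □

**Theorem 10** *Let $D$ give the distances from a source that reaches every vertex, in a graph with arbitrary real lengths. Suppose that $k$ insertions and length decreases create no negative cycle and change the distances of exactly the vertices in $S$. With probability $1-\gamma$, the new distances can be computed in $O(k)+\tilde O(\|S\|)$ time, plus $O(\log^2\|S\|)$ solver calls of size $\tilde O(\|S\|)$.*

**Proof**
The new distances form a solution, so $\|\delta\|\le\|S\|$. Theorem 8 with $\varepsilon=1$ finds some solution $\pi$ within the stated bounds.

Start with the labels $D$ and relax the edited edges. Then run Dijkstra's algorithm with keys $label(v)-\pi(v)$, queuing a vertex only when its label falls below $D(v)$. Edges leaving other vertices need no further relaxation. By Theorem 1, exactly the vertices of $S$ are scanned, once each. □

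A *priority ordering* of an acyclic graph assigns real numbers to its vertices so that they strictly decrease along every edge.

**Theorem 11** *After a batch of edits that leaves a graph acyclic, a priority ordering can be updated with the guarantees of Theorem 8, with every solver call taking linear time.*

**Proof**
Our algorithms only add, subtract and compare lengths and values. They therefore work over lexicographically ordered pairs. Replace $D(v)$ by $(D(v),0)$, and give each edge length $(0,-1)$. Topological sorting serves as the static solver.

Every real priority ordering is a solution of this system, with the same set $\Delta$. Conversely, map each pair $(a,z)$ of a solution to $a+\iota z$. For small enough $\iota>0$, this gives a priority ordering that changes no additional vertex. A suitable $\iota$ is found by scanning the edges incident with $\Delta$. □

## 6 Handling Infeasible Systems

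Suppose now that the edits may have made $G$ infeasible, and take $\lambda=0$. If a solver call finds a negative cycle in $G'$, that cycle lies in $G$. We report it and undo the edits. If the budget in Figure 2 reaches $2(n+2m)$, we call the solver on all of $G$.

With these two additions, the algorithm always terminates and always decides feasibility correctly. For feasible systems, Theorem 8 is unaffected. For infeasible ones, the time is $O(k)+\tilde O(m+n)$, plus polylogarithmically many solver calls.

An algorithm that keeps only the graph and a solution cannot avoid reading a large part of the system in this case. Let $D=0$, and let a new edge of length $-1$ close a long path of zero-length edges. Changing any one of those lengths to $1$ would make the system feasible, so all of them must be read.

## 7 Previous Work

### Incremental Algorithms

The closest work is [16], which poses the question of the smallest change for a single new constraint. Frigioni, Marchetti-Spaccamela and Nanni [8] and Cotton and Maler [6] also process one edge with a search on slacks. Karczmarz [10] obtains $O(m+n\log n)$ worst-case time per update even when the system is infeasible. None of these bounds is in terms of the smallest sufficient change.

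Bounded incremental computation was developed by Alpern et al. [2] and by Ramalingam and Reps [14, 15]. For priority orderings, the algorithm of [2] is nearly linear in the smallest change after one insertion, and roughly quadratic after several. Theorem 11 makes the batch bound nearly linear, using randomization. The batch shortest-path algorithm of [14] assumes positive lengths, and scaling by the old distances extends it to negative lengths for one new edge at a time. Theorem 10 treats a whole batch of insertions.

### Changing Few Values

The connection between changing few values and covering conflicts is known. Kyng, Rao, Sachdeva and Spielman [11] use it to remove outliers from Lipschitz data in polynomial time. It also underlies $L_0$ isotonic regression [17], which is the case in which all lengths are zero. These exact methods work with the conflict relation of the whole input. We know of no earlier $(1+\varepsilon)$-approximation in almost-linear time for general difference constraints, even without the requirement of locality.

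### Sampling and Local Search

Section 4 combines the estimator of Cohen [5] with the allocation method and level argument of [1]. The rank argument behind (2) resembles those for Cohen's pruned searches and Clarkson's sampling [4]. Theorem 6 differs in that the radii of the searches are unknown and the searches are cut off by budgets. Local flow algorithms [12] share our aim of running in time proportional to the answer, but solve a different problem.

## 8 Extensions

Can the fewest changed variables be found exactly in almost-linear time? The following reduction shows one obstacle.

**Theorem 12** *Given a directed graph with $n$ vertices and $m$ edges, and pairs $(p_1,q_1),\dots,(p_n,q_n)$, we can construct in linear time a feasible system and an assignment $D$ with the following property. The fewest variables that must change is $2n$ iff $p_i$ reaches $q_i$ for every $i$.*

**Proof**
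All lengths are zero. For each vertex $z$, add a variable $z'$ and an edge $z\to z'$, with $D(z)=-1$ and $D(z')=0$. For each $i$, add variables $u_i,v_i$ and edges $u_i\to p_i$ and $q_i\to v_i$, with $D(u_i)=i$ and $D(v_i)=i+1$.

Each pair $z,z'$ requires a change. If every original vertex $z$ is changed, the only remaining conflicts are between $u_i$ and $v_j$, when $i\le j$ and $p_i$ reaches $q_j$. By Theorem 3, the optimum is $n$ plus the minimum size of a cover of these conflicts. By König's theorem, that size is $n$ iff the conflicts contain a perfect matching. Since every conflict has $i\le j$, the only possible perfect matching pairs each $u_i$ with $v_i$. □

We know of no almost-linear algorithm for this reachability problem. We do not claim that its hardness follows from a standard conjecture.

Two other questions remain. We have made no attempt to optimize the exponent of $1/\varepsilon$, and its true value is unknown to us. It would also be interesting to find a deterministic replacement for Theorem 6, which is where the algorithm decides what to read.

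## References

[1] S. Agrawal, M. Zadimoghaddam, and V. Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *ICML*, 2018.

[2] B. Alpern, R. Hoover, B. K. Rosen, P. F. Sweeney, and F. K. Zadeck. Incremental evaluation of computational circuits. In *SODA*, 1990.

[3] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. In *FOCS*, 2022.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

[5] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55, 1997.

[6] S. Cotton and O. Maler. Fast and flexible difference constraint propagation for DPLL(T). In *SAT*, 2006.

[7] J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19, 1972.

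[8] D. Frigioni, A. Marchetti-Spaccamela, and U. Nanni. Fully dynamic shortest paths in digraphs with arbitrary arc weights. *Journal of Algorithms*, 49, 2003.

[9] I. M. Hair, G. Z. Li, J. Li, and J. Zhang. Bellman-Ford in almost-linear time. arXiv:2607.19346, 2026.

[10] A. Karczmarz. Fully dynamic algorithms for minimum weight cycle and related problems. In *ICALP*, 2021.

[11] R. Kyng, A. Rao, S. Sachdeva, and D. A. Spielman. Algorithms for Lipschitz learning on graphs. In *COLT*, 2015.

[12] L. Orecchia and Z. A. Zhu. Flow-based algorithms for local graph clustering. In *SODA*, 2014.

[13] V. R. Pratt. Two easy theories whose combination is hard. Technical report, MIT, 1977.

[14] G. Ramalingam and T. Reps. An incremental algorithm for a generalization of the shortest-path problem. *Journal of Algorithms*, 21, 1996.

[15] G. Ramalingam and T. Reps. On the computational complexity of dynamic graph problems. *Theoretical Computer Science*, 158, 1996.

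[16] G. Ramalingam, J. Song, L. Joscovicz, and R. E. Miller. Solving difference constraints incrementally. Manuscript, October 1995.

[17] Q. F. Stout. $L_0$ isotonic regression with secondary objectives. Preprint, 2021.
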